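\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\wgd}{w_{\mathrm{GD}}}
\newcommand{\xq}{x_{n+1}}
\newcommand{\bX}{\bar{X}}
\newcommand{\by}{\bar{y}}
\newcommand{\bw}{\bar{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\Crefname{assumption}{Assumption}{Assumptions}

\title{With $L$ Layers of Linear Self-Attention, the Optimal In-Context Learner is Asymptotically $(3^L-1)/2$ Steps of Gradient Descent}
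\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one layer of linear self-attention trained on random linear regression tasks, the global minimizer of the pre-training loss is known to compute one step of gradient descent (GD) \citep{mahankali,ahn,zhang}. For deeper models, minimizers have been described only under restrictions on the weights. We determine the unrestricted optimum at every fixed depth $L$, in the limit where the dimension and the context length grow proportionally. A sequence of models is asymptotically optimal if and only if its predictions match those of $(3^L-1)/2$ steps of GD on the ridge objective, with explicit step sizes. The optimal loss is given by a scalar recursion. No width or number of heads improves on it, and it is already reached with one head per layer and no extra token coordinates. For wide models we also describe the global minimizers exactly in every finite dimension, which recovers the one-layer theorem when $L=1$. The asymptotic result extends to non-isotropic covariates, where the steps become pre-conditioned, and to nonlinear targets, where the nonlinear part of the target acts as label noise.
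\end{abstract}

\section{Introduction}

Transformers can learn a task from examples placed in their prompt. Linear regression is the standard setting for studying this ability: the prompt holds $n$ pairs $(x_i,y_i)$ generated from a hidden vector $w\in\R^d$, and the model must label one more point \citep{garg,akyurek,vonoswald}. \citet{mahankali} proved that, for a single layer of linear self-attention, every global minimizer of the pre-training loss predicts with one step of gradient descent (GD). \citet{ahn} and \citet{zhang} independently reached the same conclusion.

It is natural to ask what replaces this statement when the layer is stacked $L$ times. Such a model can run $L$ steps of GD, but it can do better by transforming the covariates as well, as in the GD++ algorithm observed by \citet{vonoswald}. To our knowledge, neither the optimal loss nor the optimal predictor of the unrestricted model has been determined for any $L\ge2$.

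\textbf{Contributions.} We determine both for every fixed $L$, when $n$ and $d$ grow proportionally. In \Cref{sec:linear} we show that the optimal predictor is that of
\begin{align}
k=\frac{3^L-1}{2}=1,\ 4,\ 13,\ 40,\ \ldots
\end{align}
steps of GD (\Cref{thm:main}). For example, when $n=d$ and the noise level is fixed, the optimal loss divided by $d$ tends to $2/(3^L+1)$, whereas $L$ optimally tuned steps of GD give $1/(L+1)$. The lower bound holds for every width and number of heads. The matching construction uses the layer of \citet{mahankali}, with one head and width $d+1$, together with residual connections. Its main idea is to store intermediate vectors in a low-rank perturbation of the covariates, from which the next layer retrieves them.

We complement this with an exact result for all $n$ and $d$ (\Cref{thm:finite}), whose case $L=1$ contains the main theorem of \citet{mahankali}. We also show that two-layer GD++ is not optimal when, for instance, $n/d$ tends to a limit above $2$ (\Cref{cor:gdpp}). \Cref{sec:cov} treats non-isotropic covariates. \Cref{sec:nonlinear} treats deep models trained on nonlinear targets, a question raised in the conclusion of \citet{mahankali}.

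\textbf{Related Works.} \citet{ahn} describe a global minimizer of a two-layer model whose weights are sparse and symmetric. For deeper models with sparse weights, they show that pre-conditioned GD and a version of GD++ give approximate critical points. \citet{gatmirya}, \citet{bordelon} and \citet{chen} analyze looped or reduced models in which each layer takes one gradient step. For richer weights, \citet{fu} and \citet{vladymyrov} give constructions with second-order convergence, and \citet{gatmiryb} use degree growth to prove a worst-case depth lower bound that is logarithmic in the condition number. These bounds concern the order of the depth needed and do not identify the minimizer at a given depth.

The closest work on expressive power is by \citet{gai}. They show that a polynomial of degree $k$ in the Gram matrix can be represented with $\lceil\log_3(2k+1)\rceil$ layers, and no fewer, when auxiliary coordinates and heads are unlimited. The degree count in \Cref{lem:krylov} and the attainability statement in \Cref{thm:finite} are masked versions of these facts, and we do not claim them as new. What we add is the identification of the loss-minimizing polynomial, and a way to approach it with one head and no auxiliary coordinates.

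The limiting algorithm is also known. Chebyshev polynomials of the second kind give the average-case optimal first-order methods under the Marchenko--Pastur law \citep{pedregosa,lacotte}. Our recursion for the loss is the state evolution of Bayes approximate message passing with a Gaussian prior, which \citet{celentano} prove optimal among first-order methods. A transformer multiplies data matrices by one another, so it is not a priori such a method. We reduce to that case by symmetry, in the spirit of the analyses of low-degree estimators by \citet{montanari} and \citet{semerjian}.

\section{Setup}\label{sec:setup}

\textbf{Linear Regression Data Distribution.} We use the distribution of \citet{mahankali}. Let $x_1,\ldots,\xq,w\sim\calN(0,I_d)$ and $\epsilon_1,\ldots,\epsilon_{n+1}\sim\calN(0,\sigma^2)$ be independent, and put $y_i=w^\top x_i+\epsilon_i$. The support tokens are $v_i=(x_i,y_i)\in\R^{d+1}$ for $i\le n$, and the query token is $v_{n+1}=(\xq,0)$. Let $X\in\R^{n\times d}$ and $y\in\R^n$ collect the support covariates and labels, and write
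\begin{align}
S=X^\top X,\qquad b=X^\top y,\qquad G=\sum_{i=1}^n v_iv_i^\top=\begin{pmatrix}S&b\\ b^\top&\|y\|^2\end{pmatrix}.
\end{align}

\textbf{Multi-Layer Transformer with Linear Self-Attention.} A model has depth $L$, width $s\ge d+1$, and $H\ge1$ heads per layer. Let $v_i^{0}\in\R^s$ be $v_i$ padded with zeros. For $0\le l<L$ and $i\le n+1$, set
\begin{align}\label{eq:layer}
v_i^{l+1}=v_i^l+\sum_{r=1}^H\sum_{j=1}^n\big(V_{l,r}v_j^l\big)\big((v_j^l)^\top M_{l,r}v_i^l\big),
\qquad \hat y_\theta=h^\top v_{n+1}^L .
\end{align}
The parameters $\theta$ are the value matrices $V_{l,r}\in\R^{s\times s}$, the key--query products $M_{l,r}\in\R^{s\times s}$, and the readout $h\in\R^s$. All are unconstrained. As in \citet{ahn}, every token attends to the $n$ support tokens. The case $L=H=1$, $s=d+1$, $h=e_{d+1}$ gives exactly the predictors considered by \citet{mahankali}.

\textbf{Loss Function.} The pre-training loss is $\loss(\theta)=\E(\hat y_\theta-y_{n+1})^2$. The zero predictor has loss $d+\sigma^2$, so we measure losses on the scale $d$. The \emph{proportional regime} is the limit
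\begin{align}
d\to\infty,\qquad n/d\to\alpha\in(0,\infty),\qquad \sigma^2/d\to\tau\in[0,\infty).
\end{align}
A fixed noise level $\sigma\ge0$ corresponds to $\tau=0$.

\textbf{Gradient Descent.} Put $k_l=(3^l-1)/2$, so that $k_{l+1}=3k_l+1$, and let $k=k_L$. We write $\wgd=w_k$ for the result of $k$ steps of GD from $w_0=0$ on the objective $u\mapsto\frac12\|Xu-y\|^2+\frac{\sigma^2}{2}\|u\|^2$:
\begin{align}\label{eq:gd}
w_j=w_{j-1}-\eta_j\big((S+\sigma^2I)w_{j-1}-b\big),\qquad
\eta_j=\frac1{\lambda_j+\sigma^2},\qquad
\lambda_j=n+d-2\sqrt{nd}\,\cos\frac{j\pi}{k+1}.
\end{align}
By induction on the steps, $\wgd=p(S)b$, where $p$ has degree $k-1$ and
\begin{align}\label{eq:rho}
\rho(\lambda):=1-(\lambda+\sigma^2)p(\lambda)=\prod_{j=1}^k\eta_j(\lambda_j-\lambda).
\end{align}

\textbf{Additional Notation.} Let $\bX=X/\sqrt d$, $\by=y/d$, $\bw=w/\sqrt d$ and $\Gamma=\bX\bX^\top$. We call a sequence of random variables \emph{bounded} if it is bounded in $L^q$ for every finite $q$. A bounded sequence that converges in probability converges in every $L^q$. Define the measures
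\begin{align}
\nu(d\lambda)=\frac1{2\pi}\sqrt{\big(4\alpha-(\lambda-1-\alpha)^2\big)_+}\,d\lambda,\qquad
\mu=\lambda^{-1}\nu+(\alpha-1)_+\delta_0 .
\end{align}
Both have mass $\alpha$. In the proportional regime $\|\bX\|_{\mathrm{op}}$ is bounded, and the Marchenko--Pastur theorem states that $d^{-1}\tr\Gamma^j\to\int\lambda^j\,d\mu$ in probability for every $j\ge0$ \citep{bai}.

\section{Main Result for Linear Models}\label{sec:linear}

\begin{theorem}[Global Minimum at Depth $L$]\label{thm:main}
Fix $L\ge1$ and let $k=(3^L-1)/2$. Consider the proportional regime, with any width $s\ge d+1$ and any number of heads $H\ge1$, both of which may depend on $d$. Then
\begin{align}\label{eq:recursion}
\frac1d\inf_\theta\loss(\theta)\longrightarrow\ell_k,\qquad\text{where}\qquad
\ell_0=1+\tau,\quad \ell_{j+1}=\tau+\frac{\ell_j}{\alpha+\ell_j}.
\end{align}
Moreover, a sequence of parameters $\theta_d$ satisfies $\loss(\theta_d)\le\inf_\theta\loss(\theta)+o(d)$ if and only if
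\begin{align}
\E\big(\hat y_{\theta_d}-\wgd^\top\xq\big)^2=o(d),
\end{align}
where $\wgd$ is the output of the $k$ steps of gradient descent in \eqref{eq:gd}.
\end{theorem}

The theorem applies in particular to global minimizers, whenever they exist. It describes the function that an optimal model computes, which does not determine the weights. The next result involves no limit.

\begin{theorem}[Global Minimum in Finite Dimension]\label{thm:finite}
Let $n,d,L\ge1$ and $\sigma>0$. There is an estimator $w^*=\sum_{j=0}^{k-1}c_jS^jb$, in which $c_j$ is a polynomial in $\{\tr S^i:1\le i\le k-1-j\}$, with the following properties. Write $\loss^*$ for the loss of $\xq^\top w^*$.
\begin{enumerate}
\item[(a)] Every predictor $\hat y$ that is a polynomial of degree at most $3^L$ in $(X,y,\xq)$, and in particular every depth-$L$ transformer, has loss exactly $\loss^*+\E(\hat y-\xq^\top w^*)^2$.
\item[(b)] If $s$ and $H$ are large enough in terms of $d$ and $L$, then $\loss^*$ is attained. Thus $\theta$ is a global minimizer if and only if $\hat y_\theta=\xq^\top w^*$ almost surely.
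\item[(c)] $\E\|w^*-\wgd\|^2\le C_L/\sigma^2$, where $C_L$ depends only on $L$.
\end{enumerate}
\end{theorem}

For $L=1$ we get $w^*=c_0b$ with the constant $c_0=\E[w^\top b]/\E\|b\|^2=1/(n+d+1+\sigma^2)$. One head of width $d+1$ computes this, so we recover Theorem~1 of \citet{mahankali}. For general $L$, parts (a) and (c) show that no transformer beats $k$ steps of GD by more than $C_L/\sigma^2$, uniformly in $n$ and $d$. This remains true with causal masks, biases and additive positional embeddings, since none of them raises the degree above $3^L$.

The explicit optimum lets us test other candidate algorithms. By \emph{GD++} we mean the models with $s=d+1$, $H=1$, $M_l=\diag(I_d,0)$, $V_l=-\diag(\gamma_lI_d,\delta_l)$ and $h\in\R e_{d+1}$, where $\gamma_l$ and $\delta_l$ are arbitrary scalars.

\begin{corollary}\label{cor:gdpp}
Let $L=2$ and $(1+\alpha+\tau)^2>9\alpha/2$, which holds whenever $\alpha>2$ or $\alpha<1/2$. There is $c>0$ such that, for large $d$, every GD++ model has loss at least $\inf_\theta\loss(\theta)+cd$. Here the infimum is over models with $s=d+1$ and $H=1$.
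\end{corollary}

We prove \Cref{thm:finite} and \Cref{cor:gdpp} in Appendix~\ref{app:linear}. The rest of this section describes the construction behind \Cref{thm:main} and then proves that theorem.

\textbf{The Construction.} We first note that a linear embedding of the tokens costs nothing.

\begin{lemma}\label{lem:embed}
Fix $n,d$ and $J\in\R^{s\times s}$. The predictor obtained by running a model on the tokens $Jv_i^0$ is an $L^2$ limit of predictors of the same architecture run on the tokens $v_i^0$. If $J$ is invertible, it is equal to one.
\end{lemma}
\begin{proof}
For invertible $J$, replace each $V$ by $J^{-1}VJ$, each $M$ by $J^\top MJ$, and $h$ by $J^\top h$. The general case follows because invertible matrices are dense and the output is a polynomial in $J$ and the data.
\end{proof}

Take $s=d+1$, $H=1$ and $d'=d-2k>0$. We view each token coordinate as a column in $\R^{n+1}$. For a matrix $B$ with $n+1$ rows, put $B^*=B^\top\diag(I_n,0)$, so that $u^*v$ is the inner product over the support tokens. By \Cref{lem:embed} we may start from the following $d+1$ columns:
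\begin{itemize}
\item the \emph{features} $F_0\in\R^{(n+1)\times d'}$, which are the first $d'$ covariate columns divided by $\sqrt d$;
\item the label column $u_0=(\by,0)$;
\item the \emph{addresses} $u_1,\ldots,u_k$, which are the next $k$ covariate columns divided by $\sqrt n$;
\item $k$ zero columns, which replace the last $k$ covariates.
\end{itemize}
Since $k=\sum_{l<L}3^l$, we can split the addresses into blocks $U_0,\ldots,U_{L-1}$, where $U_l$ has $3^l$ columns. We split the zero columns in the same way.

Layer $l$ receives features $F_l$ and a list $R_l$ of $3^l$ columns, which we call \emph{registers}. Initially $R_0=(u_0)$. Let $K_l=F_lF_l^*$, and choose $M_l$ so that the masked matrix of attention scores is
\begin{align}
A_l=K_l+\omega_lU_lR_l^*
\end{align}
for a scalar $\omega_l$. This is possible because the $(i,j)$ entry is a fixed bilinear form in tokens $i$ and $j$. Let $V_l$ act as the identity on the features, send the registers to the $l$-th block of zero columns, and vanish on the other coordinates. Then $F_{l+1}=(I+A_l)F_l$, the $l$-th zero block becomes $A_lR_l$, and nothing else changes. We add this block and $U_l$ to the registers, which gives
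\begin{align}\label{eq:machine}
R_{l+1}=(R_l,\ A_lR_l,\ U_l),\qquad
K_{l+1}=(I+K_l+\omega_lU_lR_l^*)\,K_l\,(I+K_l+\omega_lR_lU_l^*).
\end{align}
The readout takes a linear combination of the query entries of $R_L$.

The purpose of the addresses is as follows. The new features contain the term $\omega_lU_l(F_l^*R_l)^\top$, which records the vectors $F_l^*R_l$. The next layer retrieves them by using $U_l$ as values. Without this term, the span of the registers derived from the labels could at most double in dimension at each layer. With it, we will be able to triple the degree.

\textbf{The Lower Bound.} Let $\calP$ be the space of random vectors $\phi(G)\in\R^d$, where $\phi$ is a polynomial map of degree at most $k$. Let $w^*$ be the $L^2$ projection of $w$ onto this finite-dimensional space, and let $\loss^*$ be the loss of $\xq^\top w^*$. Appendix~\ref{app:linear} shows that this is the estimator of \Cref{thm:finite}. Note that $\wgd\in\calP$.

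We use the first fundamental theorem of invariant theory \citep{weyl}: a polynomial function of tensors that is invariant under $O(d)$ is a linear combination of complete contractions, obtained by taking a product of the tensors and summing over their indices in pairs. The same holds for a product of orthogonal groups, with the indices of each group paired among themselves.

\begin{lemma}\label{lem:krylov}
Every depth-$L$ model satisfies $\hat y_\theta=w_\theta^\top\xq$ for some $w_\theta\in\calP$. For every $\phi\in\calP$,
\begin{align}\label{eq:pyth}
\E(\phi^\top\xq-y_{n+1})^2=\loss^*+\E\|\phi-w^*\|^2 .
\end{align}
Moreover, $w^*\in\spn\{b,Sb,\ldots,S^{k-1}b\}$ almost surely.
\end{lemma}
\begin{proof}
By \eqref{eq:layer}, $v_i^l=P_lv_i$, where $P_0$ is constant and $P_{l+1}=P_l+\sum_rV_{l,r}P_lGP_l^\top M_{l,r}P_l$. Hence $P_l$ has degree at most $k_l$ in $G$, which proves the first claim. The loss of $\phi^\top\xq$ is $\sigma^2+\E\|\phi-w\|^2$, so \eqref{eq:pyth} is the Pythagorean theorem.

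Write $w^*=\phi(S,b,\|y\|^2)$. For $O\in O(d)$, the triple $(XO^\top,y,Ow)$ has the same law as $(X,y,w)$. So $O^\top\phi(OSO^\top,Ob,\|y\|^2)$ is also a closest point of $\calP$ to $w$. By convexity, so is its average over Haar-distributed $O$. The closest point is unique, so we may assume that $x^\top\phi(S,b,\|y\|^2)$ is an invariant polynomial.

The complete contractions that are linear in $x$ consist of one factor $x^\top S^jb$, multiplied by factors of the forms $\tr S^i$, $b^\top S^ib$ and $\|y\|^2$. The first factor already has degree $j+1$ in $G$. Therefore only $j\le k-1$ can occur.
\end{proof}

The coefficients of $w^*$ in this span depend on the data. However, even coefficients chosen with knowledge of $w$ cannot do much better than those of GD. Proving this takes only the following limits.

\begin{lemma}\label{lem:moments}
In the proportional regime, $\|\by\|$ and $\|\bw\|$ are bounded. For each $j\ge0$, in probability,
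\begin{align}
\|\bw\|^2\to1,\qquad
\by^\top\Gamma^j\by\to\int\lambda^j(\lambda+\tau)\,d\mu,\qquad
\bw^\top\bX^\top\Gamma^j\by\to\int\lambda^j\,d\nu .
\end{align}
\end{lemma}

\begin{lemma}\label{lem:gd}
In the proportional regime, $\E\|w^*-\wgd\|^2=o(d)$ and $\loss^*/d\to\ell_k$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:linear}. It remains to show that the construction meets this bound.

\begin{lemma}\label{lem:attain}
In the proportional regime with $s=d+1$ and $H=1$, we have $\inf_\theta\E(\hat y_\theta-\wgd^\top\xq)^2=o(d)$.
\end{lemma}

\textbf{Proof Strategy for \Cref{lem:attain}.} As $d$ grows, the addresses become orthonormal, and $u_a^*K_0^ju_{a'}\to0$ for $a\ne a'$. The key step is to analyze \eqref{eq:machine} in a Hilbert space where these relations hold exactly. Appendix~\ref{app:linear} then transfers the conclusion to large finite $d$. In the next lemma, a list of $r$ vectors is viewed as a linear map from $\R^r$, and $*$ denotes the adjoint. The \emph{cyclic subspace} of a list $R$ under $K$ is the span of the columns of $R,KR,K^2R,\ldots$.

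\begin{lemma}[Tripling]\label{lem:triple}
Let $K_0$ be a bounded self-adjoint operator on a real Hilbert space. Let $R_0$ be a list of $r$ vectors, and for $0\le l<L$ let $U_l$ be an orthonormal list of $3^lr$ vectors. Suppose that the cyclic subspaces of $R_0,U_0,\ldots,U_{L-1}$ under $K_0$ are mutually orthogonal. Then for every $v\in\spn\{K_0^jR_0:0\le j\le k_L\}$ and every $\varepsilon>0$, there are $\omega_0,\ldots,\omega_{L-1}$ for which \eqref{eq:machine} gives $\operatorname{dist}(v,\spn R_L)<\varepsilon$.
\end{lemma}
\begin{proof}
We use induction on $L$. The case $L=0$ is trivial. For $L\ge1$, write $K,R,U,\omega$ for $K_0,R_0,U_0,\omega_0$, take $\omega>0$, and let $m=k_{L-1}$ and $Q=K(I+K)^2$.

We first check that $K_1,R_1,U_1,\ldots,U_{L-1}$ satisfy the hypotheses with $L-1$ and $3r$ in place of $L$ and $r$. The operator $K_1$ is bounded and self-adjoint. For $l\ge1$, both $R^*$ and $U^*$ vanish on the cyclic subspace of $U_l$ under $K$, so $K_1$ acts there as $Q$ and preserves it. The sum of the cyclic subspaces of $R$ and $U$ contains $R_1$ and is also preserved by $K_1$. So the cyclic subspaces under $K_1$ are mutually orthogonal.

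Put $\calW_j=\spn\{K_1^iR_1:0\le i\le j\}$. By the induction hypothesis, every vector of $\calW_m$ can be approximated by choosing $\omega_1,\ldots,\omega_{L-1}$. It therefore suffices to prove that $\operatorname{dist}(v,\calW_m)\to0$ as $\omega\to\infty$.

Since $A_0R=KR+\omega U(R^*R)$, we have $\calW_0=\spn(R,KR,U)$. Define
\begin{align}
T=Q(I-UU^*),\qquad B=K(I+K)R,\qquad B_\omega=B+\omega^{-1}QU .
\end{align}
Expanding \eqref{eq:machine} gives, for some linear map $C$,
\begin{align}\label{eq:expand}
K_1=Q+\omega BU^*+UC=T+\omega B_\omega U^*+UC .
\end{align}
Apply this to $U$. As $U^*U=I$ and $TU=0$, the columns of $B_\omega$ lie in $\calW_1$. By \eqref{eq:expand} again, the range of $K_1-T$ lies in $\calW_1$. Hence $T\calW_j\subseteq\calW_{j+1}$ for all $j\ge0$.

On the cyclic subspace of $R$ under $K$ we have $T=Q$. Therefore $\calW_m$ contains the columns of
\begin{align}
Q^jR\ \text{ and }\ Q^jKR\quad(0\le j\le m),\qquad
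T^jB_\omega=Q^jK(I+K)R+\omega^{-1}T^jQU\quad(0\le j<m).
\end{align}
The operator $T$ does not depend on $\omega$. As $\omega\to\infty$, these lists thus converge to monic polynomials in $K$, of degrees $3j$, $3j+1$ and $3j+2$, applied to $R$. Every degree from $0$ to $3m+1=k_L$ occurs. So $v$ is a fixed linear combination of the limiting columns, and $\operatorname{dist}(v,\calW_m)=O(1/\omega)$.
\end{proof}

\textbf{Finishing the Proof of \Cref{thm:main}.} By \Cref{lem:krylov}, $\loss(\theta)-\loss^*=\E\|w_\theta-w^*\|^2$. By \Cref{lem:gd} and the triangle inequality in $L^2$,
\begin{align}\label{eq:uniform}
\Big|\big(\loss(\theta)-\loss^*\big)^{1/2}-\big(\E(\hat y_\theta-\wgd^\top\xq)^2\big)^{1/2}\Big|=o(\sqrt d),
\end{align}
uniformly in $\theta$, $s$ and $H$. Every architecture contains the one with $s=d+1$ and $H=1$. So \Cref{lem:attain} gives $\inf_\theta\loss(\theta)=\loss^*+o(d)=\ell_kd+o(d)$. The equivalence in the theorem now follows from \eqref{eq:uniform}. \qed

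\section{Results for Different Data Covariance Matrices}\label{sec:cov}

A change of covariance pre-conditions the $k$ steps and leaves the optimal loss unchanged.

\textbf{Data Distribution.} As in Section~4 of \citet{mahankali}, let $x_i\sim\calN(0,\Sigma)$ and $w\sim\calN(0,\Sigma^{-1})$. The matrix $\Sigma$ is positive definite and may depend on $d$ in any way.

\begin{theorem}[Global Minimum at Depth $L$ with General Covariance]\label{thm:cov}
For this distribution, \Cref{thm:main} holds with the same $\ell_k$ and the same step sizes, once \eqref{eq:gd} is replaced by
\begin{align}\label{eq:pgd}
w_j=w_{j-1}-\eta_j\Sigma^{-1}\big((S+\sigma^2\Sigma)w_{j-1}-b\big).
\end{align}
\end{theorem}
\begin{proof}
We use the change of variables of \citet{mahankali}. The vectors $\Sigma^{-1/2}x_i$ and $\Sigma^{1/2}w$ follow the distribution of \Cref{sec:setup} and produce the same labels. Apply \Cref{lem:embed} to $J=\diag(\Sigma^{-1/2},I_{s-d})$ and to its inverse. It shows that the architecture computes the same set of predictors from the original tokens as from the whitened ones. Finally, $w_j$ obeys \eqref{eq:pgd} exactly when $\Sigma^{1/2}w_j$ obeys \eqref{eq:gd} on the whitened data.
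\end{proof}

\section{Results for Nonlinear Target Functions}\label{sec:nonlinear}

We next show that a fixed number of layers cannot exploit the nonlinear part of a target. That this part behaves as noise for least squares with Gaussian covariates goes back to \citet{brillinger}; see \citet{letey} for recent work on linear attention with nonlinear targets. Here the conclusion concerns the global optimum at every fixed depth.

\textbf{Data Distribution.} Let $x_i\sim\calN(0,I_d)$ and $y_i=f(x_i)+\epsilon_i$, where the random function $f$ is independent of the covariates and the noise. We now write $w=\E[y_1x_1\mid f]$ for its linear part. Put $r_i=y_i-w^\top x_i$ and $\sigma_{\mathrm{eff}}^2=\E r_1^2$.

\begin{assumption}\label{ass:f}
(1) For every orthogonal $O$, the function $f\circ O$ has the same law as $f$. (2) The sequence $y_1/\sqrt d$ is bounded in every $L^q$. (3) In probability, $\|w\|^2/d\to1$ and $\E[r_1^2\mid f]/d\to\tau$ for a constant $\tau\ge0$.
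\end{assumption}

For example, let $f(x)=\sqrt d\,\psi(a^\top x)$, with $a$ uniform on the unit sphere. Suppose that $\psi$ has polynomial growth and is scaled so that $\E[g\psi(g)]=1$ for $g\sim\calN(0,1)$. Then the assumption holds with $\tau=\E\psi(g)^2-1+\lim\sigma^2/d$.

Unlike the one-layer result of \citet{mahankali}, we do not need $f$ and $-f$ to have the same law. We do add condition (3). It excludes noise levels that vary between prompts, to which deep models can adapt \citep{vladymyrov}.

\begin{theorem}[Global Minimum at Depth $L$ with Nonlinear Targets]\label{thm:nonlinear}
Suppose that $n/d\to\alpha\in(0,\infty)$ and that \Cref{ass:f} holds. Then the conclusions of \Cref{thm:main} hold, with $\tau$ as in \Cref{ass:f} and with $\sigma_{\mathrm{eff}}^2$ in place of $\sigma^2$ in \eqref{eq:gd}.
\end{theorem}

The residuals $r_i$ are uncorrelated with the covariates but are not independent of them. The one new ingredient is that this dependence does not affect the limits we used.

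\begin{lemma}\label{lem:nlmoments}
Under the hypotheses of \Cref{thm:nonlinear}, the conclusions of \Cref{lem:moments} hold and $\sigma_{\mathrm{eff}}^2/d\to\tau$.
\end{lemma}

Both statements are proved in Appendix~\ref{app:nonlinear}.

\section{Conclusion}

The optimality of one GD step for one layer is the first case of a general rule: in high dimension, $L$ layers of linear self-attention are worth $(3^L-1)/2$ steps. Extra width and extra heads do not change the optimal loss to leading order.

Several questions remain. At width $d+1$ and $L\ge2$ our result is asymptotic, and the exact minimizer in finite dimension is still unknown. We keep $L$ fixed, and our construction needs the support tokens to attend to one another without a causal mask. It also uses weights of very different sizes, and we make no claim that gradient-based training finds it.

\begin{thebibliography}{99}
\bibitem[Ahn et~al.(2023)]{ahn} K.~Ahn, X.~Cheng, H.~Daneshmand, and S.~Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. \emph{NeurIPS}, 2023.
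\bibitem[Aky\"urek et~al.(2023)]{akyurek} E.~Aky\"urek, D.~Schuurmans, J.~Andreas, T.~Ma, and D.~Zhou. What learning algorithm is in-context learning? Investigations with linear models. \emph{ICLR}, 2023.
\bibitem[Bai and Silverstein(2010)]{bai} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.
\bibitem[Bordelon et~al.(2026)]{bordelon} B.~Bordelon, M.~Letey, and C.~Pehlevan. Theory of scaling laws for in-context regression: Depth, width, context and time. \emph{ICLR}, 2026.
\bibitem[Brillinger(1982)]{brillinger} D.~R. Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 1982.
\bibitem[Celentano et~al.(2020)]{celentano} M.~Celentano, A.~Montanari, and Y.~Wu. The estimation error of general first order methods. arXiv:2002.12903, 2020.
\bibitem[Chen et~al.(2026)]{chen} X.~Chen, H.~Chen, Y.~Xia, and Y.~Dong. Loop connections: Improving in-context learning with layer-wise memory. arXiv:2612.48093, 2026.
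\bibitem[Fu et~al.(2024)]{fu} D.~Fu, T.-Q. Chen, R.~Jia, and V.~Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. \emph{NeurIPS}, 2024.
\bibitem[Gai et~al.(2026)]{gai} K.~Gai, X.~Li, and S.~Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.
\bibitem[Garg et~al.(2022)]{garg} S.~Garg, D.~Tsipras, P.~Liang, and G.~Valiant. What can transformers learn in-context? A case study of simple function classes. \emph{NeurIPS}, 2022.
\bibitem[Gatmiry et~al.(2024a)]{gatmirya} K.~Gatmiry, N.~Saunshi, S.~J. Reddi, S.~Jegelka, and S.~Kumar. Can looped transformers learn to implement multi-step gradient descent for in-context learning? \emph{ICML}, 2024a.
\bibitem[Gatmiry et~al.(2024b)]{gatmiryb} K.~Gatmiry, N.~Saunshi, S.~J. Reddi, S.~Jegelka, and S.~Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024b.
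\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Lacotte and Pilanci(2020)]{lacotte} J.~Lacotte and M.~Pilanci. Optimal randomized first-order methods for least-squares problems. arXiv:2002.09488, 2020.
\bibitem[Letey et~al.(2026)]{letey} M.~Letey, A.~Rysmakhanov, Y.~M. Lu, C.~Pehlevan, and J.~Zavatone-Veth. What can linear attention learn from nonlinear teachers in-context? arXiv:2610.10761, 2026.
\bibitem[Mahankali et~al.(2023)]{mahankali} A.~Mahankali, T.~B. Hashimoto, and T.~Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. arXiv:2307.03576, 2023.
\bibitem[Montanari and Wein(2022)]{montanari} A.~Montanari and A.~S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.
\bibitem[Pedregosa and Scieur(2020)]{pedregosa} F.~Pedregosa and D.~Scieur. Average-case acceleration through spectral density estimation. arXiv:2002.04756, 2020.
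\bibitem[Semerjian(2024)]{semerjian} G.~Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719, 2024.
\bibitem[Vladymyrov et~al.(2024)]{vladymyrov} M.~Vladymyrov, J.~von Oswald, M.~Sandler, and R.~Ge. Linear transformers are versatile in-context learners. \emph{NeurIPS}, 2024.
\bibitem[von Oswald et~al.(2023)]{vonoswald} J.~von Oswald, E.~Niklasson, E.~Randazzo, J.~Sacramento, A.~Mordvintsev, A.~Zhmoginov, and M.~Vladymyrov. Transformers learn in-context by gradient descent. \emph{ICML}, 2023.
\bibitem[Weyl(1939)]{weyl} H.~Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.
\bibitem[Zhang et~al.(2023)]{zhang} R.~Zhang, S.~Frei, and P.~L. Bartlett. Trained transformers learn linear models in-context. arXiv:2306.09927, 2023.
\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:linear}}\label{app:linear}

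\begin{proof}[Proof of \Cref{lem:moments}]
Boundedness and the first limit are immediate from $\by=\bX\bw+(\epsilon_1,\ldots,\epsilon_n)/d$. Given $X$, the other two quantities are quadratic forms in a standard Gaussian vector of dimension $n+d$. Their matrices have operator norm at most $d^{-1}$ times a fixed polynomial in $\|\bX\|_{\mathrm{op}}$, so their expected conditional variances are $O(1/d)$. Their conditional means are $d^{-1}\tr\big(\Gamma^j(\Gamma+\sigma^2I/d)\big)$ and $d^{-1}\tr\Gamma^{j+1}$. The Marchenko--Pastur theorem gives the limits.
\end{proof}

\begin{proof}[Proof of \Cref{lem:gd}]
The monic orthogonal polynomials of the semicircle measure $\nu$ are rescaled Chebyshev polynomials of the second kind:
\begin{align}\label{eq:cheb}
\pi_{-1}=0,\qquad\pi_0=1,\qquad\pi_{j+1}=(\lambda-1-\alpha)\pi_j-\alpha\pi_{j-1}.
\end{align}
The roots of $\pi_j$ are $1+\alpha-2\sqrt\alpha\cos(i\pi/(j+1))$ for $1\le i\le j$, and they are positive. Let $\bar p_d(\lambda)=d\,p(d\lambda)$, so that $\wgd/\sqrt d=\bX^\top\bar p_d(\Gamma)\by$. By \eqref{eq:rho}, the coefficients of $\bar p_d$ converge to those of the polynomial $\bar p$ defined by
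\begin{align}\label{eq:pbar}
1-(\lambda+\tau)\bar p(\lambda)=\pi_k(\lambda)/\pi_k(-\tau).
\end{align}

\textbf{Distance to $w^*$.} Let $e=(w-\wgd)/\sqrt d$ and $g_j=\bX^\top\Gamma^j\by$ for $0\le j<k$. Let $\Pi$ be the orthogonal projection onto $\spn\{g_j\}=\spn\{b,\ldots,S^{k-1}b\}$. This span contains both $\wgd$ and $w^*$, so $\|w-w^*\|^2\ge d\|(I-\Pi)e\|^2$. Since $\wgd\in\calP$,
\begin{align}
\E\|w^*-\wgd\|^2=\E\|w-\wgd\|^2-\E\|w-w^*\|^2\le d\,\E\|\Pi e\|^2 .
\end{align}
By \Cref{lem:moments} and \eqref{eq:pbar},
\begin{align}\label{eq:gram}
g_i^\top g_j\to\int\lambda^{i+j}(\lambda+\tau)\,d\nu,\qquad
g_j^\top e\to\int\lambda^j\frac{\pi_k(\lambda)}{\pi_k(-\tau)}\,d\nu=0 .
\end{align}
The limiting Gram matrix is positive definite, so $\|\Pi e\|\to0$ in probability. As $\|\Pi e\|\le\|e\|$ is bounded, $\E\|\Pi e\|^2\to0$.

\textbf{Value of the Loss.} By \eqref{eq:pyth} and the first part, $\loss^*/d=\sigma^2/d+\E\|e\|^2+o(1)$. \Cref{lem:moments} gives
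\begin{align}
\frac{\loss^*}{d}\to\tau+1-2\int\bar p\,d\nu+\int(\lambda+\tau)\bar p^2\,d\nu=\tau+1-\int\bar p\,d\nu ,
\end{align}
where the equality uses \eqref{eq:pbar} and the orthogonality of $\pi_k$ to $\bar p$.

Let $q_j(z)=\int\frac{\pi_j(z)-\pi_j(\lambda)}{z-\lambda}\,\nu(d\lambda)$. Then $q_0=0$ and $q_1=\alpha$. For $j\ge1$ we have $\int\pi_j\,d\nu=0$, so the $q_j$ obey the recurrence in \eqref{eq:cheb}. Hence $q_j=\alpha\pi_{j-1}$. By \eqref{eq:pbar}, $\int\bar p\,d\nu=\beta_k$, where $\beta_j=-\alpha\pi_{j-1}(-\tau)/\pi_j(-\tau)$. Finally, \eqref{eq:cheb} gives $\beta_0=0$ and $\beta_{j+1}=\alpha/(1+\alpha+\tau-\beta_j)$. Thus $1+\tau-\beta_j$ satisfies \eqref{eq:recursion} and equals $\ell_j$.
\end{proof}

\begin{proof}[Proof of \Cref{lem:attain}]
We use the construction of \Cref{sec:linear}.

\textbf{Step 1: Limits of Inner Products.} Let $\mu_0=(\lambda+\tau)\mu$, and let $\mu_a=\mu/\alpha$ for $1\le a\le k$. We claim that, in every $L^q$,
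\begin{align}\label{eq:gamma}
\gamma_{a,a',j}:=u_a^*K_0^ju_{a'}\longrightarrow\mathbf 1_{a=a'}\int\lambda^j\,d\mu_a\qquad(0\le a,a'\le k,\ j\ge0).
\end{align}
These variables are bounded, so convergence in probability suffices. Let $\bX'$ consist of the first $d'$ columns of $\bX$. On the support rows, $K_0$ acts as
\begin{align}
\Gamma'=\bX'\bX'^\top=\Gamma-\sum_{i>d'}(\bX e_i)(\bX e_i)^\top .
\end{align}
The addresses are independent Gaussian vectors with covariance $I/n$, independent of $\Gamma'$. For $a,a'\ge1$, the claim therefore follows as in the proof of \Cref{lem:moments}.

Next, the vector $\bX^\top\Gamma^j\by\in\R^d$ has bounded norm and a rotationally invariant law. So each of its last $2k$ coordinates has second moment $O(1/d)$. By induction on $j$, it follows that
\begin{align}\label{eq:drop}
\|\Gamma'^j\by-\Gamma^j\by\|\to0,\qquad e_i^\top\bX^\top\Gamma'^j\by\to0\quad(i>d').
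\end{align}
Together with \Cref{lem:moments}, this proves the remaining cases of \eqref{eq:gamma}.

\textbf{Step 2: The Limiting Model.} Let $\calH=\bigoplus_{a=0}^kL^2(\mu_a)$. Let $\mathsf K$ be multiplication by $\lambda$, and let $\mathsf u_a$ be the constant function $1$ in the $a$-th summand. Then $\mathsf u_a^*\mathsf K^j\mathsf u_{a'}$ equals the limit in \eqref{eq:gamma}, which we denote by $\gamma^\infty_{a,a',j}$. Run \eqref{eq:machine} in $\calH$, with $\mathsf K$ and $\mathsf u_a$ in place of $K_0$ and $u_a$, and call the final registers $\mathsf R_L$.

The hypotheses of \Cref{lem:triple} hold, and $\lambda\bar p(\lambda)$ has degree $k$. Given $\varepsilon>0$, we can thus fix $\omega_0,\ldots,\omega_{L-1}$ and $c\in\R^{3^L}$, all independent of $d$, such that
\begin{align}\label{eq:hilbert}
\|\mathsf R_Lc-\mathsf K\bar p(\mathsf K)\mathsf u_0\|_{\calH}<\varepsilon .
\end{align}
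We use the same $\omega_l$ in the transformer and let it output $\hat y=d\,(R_Lc)_{n+1}$.

\textbf{Step 3: Transfer.} Call a vector \emph{formal} if it is a finite combination of the vectors $K_0^ju_a$ whose coefficients are polynomials in the variables $\gamma$. Call an operator formal if it is a polynomial in $K_0$ plus a finite sum of terms $vv'^*$ with $v,v'$ formal. Since $v^*K_0=(K_0v)^*$, formal operators are closed under sums and products, and they map formal vectors to formal vectors. By induction, \eqref{eq:machine} yields
\begin{align}
R_Lc=\sum_{a=0}^k\sum_{j=0}^Dc_{a,j}(\gamma)K_0^ju_a ,
\end{align}
where $D\ge k$ depends only on $L$ and the polynomials $c_{a,j}$ do not depend on $d$. The same manipulations are valid in $\calH$, so $\mathsf R_Lc=\sum c_{a,j}(\gamma^\infty)\mathsf K^j\mathsf u_a$.

Write $\mathsf K\bar p(\mathsf K)\mathsf u_0=\sum t_{a,j}\mathsf K^j\mathsf u_a$. Each $\mu_a$ has infinite support, so the vectors $\mathsf K^j\mathsf u_a$ with $j\le D$ are linearly independent. Hence \eqref{eq:hilbert} implies $|c_{a,j}(\gamma^\infty)-t_{a,j}|\le C\varepsilon$. Here and below, $C$ does not depend on $\varepsilon$. By \eqref{eq:gamma}, $c_{a,j}(\gamma)\to c_{a,j}(\gamma^\infty)$ in $L^4$.

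The variables $\zeta_{a,j}=\sqrt d\,(K_0^ju_a)_{n+1}$ are bounded. This is clear for $j=0$. For $j\ge1$ we have $\zeta_{a,j}=x'^\top F_0^*K_0^{j-1}u_a$, where $x'$ consists of the first $d'$ coordinates of $\xq$. The vector $F_0^*K_0^{j-1}u_a$ has bounded norm and is independent of $x'$.

Now $\hat y/\sqrt d=\sum c_{a,j}(\gamma)\zeta_{a,j}$, while $\sum t_{a,j}\zeta_{a,j}=x'^\top\bX'^\top\bar p(\Gamma')\by$. H\"older's inequality gives
\begin{align}
\limsup_{d\to\infty}\big\|\hat y/\sqrt d-x'^\top\bX'^\top\bar p(\Gamma')\by\big\|_{L^2}\le C\varepsilon .
\end{align}
By \eqref{eq:drop} and $\bar p_d\to\bar p$, the subtracted term differs from $\xq^\top\bX^\top\bar p_d(\Gamma)\by=\wgd^\top\xq/\sqrt d$ by $o(1)$ in $L^2$. For each $d$, \Cref{lem:embed} removes the embedding at an arbitrarily small cost in $L^2$. Since $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of \Cref{cor:gdpp}]
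The first layer replaces $x_i$ by $(I-\gamma_0S)x_i$ and subtracts $\delta_0b^\top x_i$ from each label coordinate. After the second layer the prediction is therefore $\xq^\top q(S)b$, where
\begin{align}
q(\lambda)=c_0+c_1(1-\gamma_0\lambda)^2(1-\delta_0\lambda)
\end{align}
for scalars $c_0,c_1$. If $q$ has degree three, then $q'$ has the real root $1/\gamma_0$.

Suppose the corollary fails. By \Cref{thm:main}, there are then such polynomials with $\E\|q(S)b-\wgd\|^2=o(d)$ along a subsequence. The expected Gram matrix in \eqref{eq:gram} has a positive definite limit, so the coefficients of $d\,q(d\lambda)$ converge to those of the cubic $\bar p$. Hence $\bar p'$ has nonnegative discriminant.

Put $t=(\lambda-1-\alpha)/\sqrt\alpha$ and $t_0=-(1+\alpha+\tau)/\sqrt\alpha$. Then $\pi_4=\alpha^2(t^4-3t^2+1)$, so by \eqref{eq:pbar} $\bar p$ is a nonzero multiple of $(t+t_0)(t^2+t_0^2-3)$. The derivative of this cubic in $t$ has discriminant $36-8t_0^2$. This is negative by hypothesis, a contradiction.
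\end{proof}

Part (c) of \Cref{thm:finite} rests on the next lemma. For a random matrix $A$, write $\|A\|_{L^q}=(\E\|A\|_F^q)^{1/q}$.

\begin{lemma}\label{lem:chaos}
Let $\Pi_{<2k}$ be the entrywise $L^2$ projection onto polynomials in $X$ of degree less than $2k$. Then $\|\Pi_{<2k}(X\rho(S))\|_{L^2}\le C_k$ for all $n,d,\sigma$, where $C_k$ depends only on $k$.
\end{lemma}
\begin{proof}
Put $N=n+d$. Implied constants depend only on $k$. The Ornstein--Uhlenbeck operator $\Omega=X\cdot\nabla-\Delta$ is symmetric in $L^2$ and multiplies Hermite polynomials of degree $r$ by $r$. It therefore suffices to show that
\begin{align}\label{eq:ougoal}
\|(\Omega-2k-1)(X\rho(S))\|_{L^2}=O(1).
\end{align}

Let $\nu_{n,d}$ have density $\frac1{2\pi}\sqrt{(4nd-(\lambda-N)^2)_+}$, and put $m_i=\int\lambda^{i-1}\,d\nu_{n,d}$ for $i\ge1$. By Wick's formula, $\E\tr S^i$ is a polynomial in $(n,d)$ of degree $i+1$. By the Marchenko--Pastur theorem, its top homogeneous part is $m_i$. The Gaussian Poincar\'e inequality gives $\Var(\tr S^i)\le4i^2\,\E\tr S^{2i-1}=O(N^{2i})$. The $L^4$ and $L^2$ norms of a Gaussian polynomial agree up to a factor that depends only on its degree \citep{janson}. Hence
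\begin{align}\label{eq:traces}
\|\tr S^i-m_i\|_{L^4}=O(N^i),\qquad\|XS^i\|_{L^4}=O(N^{i+1}).
\end{align}

The Laplacian of the word $XS^j=XX^\top\cdots X$ is twice the sum of the contractions of all pairs of its letters. There are $j^2$ pairs of equal letters. Contracting such a pair transposes the word between them and gives $XS^{j-1}$. Contracting $X$ with $X^\top$ takes the trace of the word between them. For $0\le i<j$, that word is $S^i$ for $j-i$ pairs, and is $(XX^\top)^i$ for another $j-i$ pairs. Thus, for $j\ge1$,
\begin{align}\label{eq:laplace}
\Delta(XS^j)=2j^2XS^{j-1}+2\sum_{i=0}^{j-1}(j-i)\big(\tr S^i+\tr(XX^\top)^i\big)XS^{j-1-i}.
\end{align}
Let $t_0=N$ and $t_i=2m_i$ for $i\ge1$. Define a linear operator $\Lambda$ on polynomials by
\begin{align}
\Lambda\lambda^j=(2j+1)\lambda^j-2\sum_{i=0}^{j-1}(j-i)\,t_i\,\lambda^{j-1-i}.
\end{align}
By \eqref{eq:traces} and \eqref{eq:laplace}, for $j\le k$,
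\begin{align}\label{eq:ouerror}
\|\Omega(XS^j)-X\,(\Lambda\lambda^j)(S)\|_{L^2}=O(N^j).
\end{align}

For $i,j\le k$, \eqref{eq:traces} and \eqref{eq:ouerror} give
\begin{align}
\E\tr\big[\Omega(XS^i)^\top XS^j\big]=\int(\Lambda\lambda^i)\lambda^j\,d\nu_{n,d}+O(N^{i+j+1}).
\end{align}
The left side is symmetric in $i$ and $j$. The integral is a homogeneous polynomial in $(n,d)$ of degree $i+j+2$. Replacing $(n,d)$ by large integer multiples shows that the integral is exactly symmetric. So $\Lambda$ is symmetric in $L^2(\nu_{n,d})$ on polynomials of degree at most $k$.

The roots $\lambda_j$ of $\rho$ are those of the $k$-th orthogonal polynomial of $\nu_{n,d}$, so $\rho$ is orthogonal to all polynomials of lower degree. Since $\Lambda$ is symmetric and preserves degrees, the same is true of $\Lambda\rho-(2k+1)\rho$. That polynomial has degree less than $k$, so it is zero.

Finally, $\eta_j\lambda_j\le1$ and $\lambda_j\ge N(1-\cos(\pi/(k+1)))$. By \eqref{eq:rho}, the coefficient of $\lambda^j$ in $\rho$ is $O(N^{-j})$. Summing \eqref{eq:ouerror} against these coefficients proves \eqref{eq:ougoal}.
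\end{proof}

\begin{proof}[Proof of \Cref{thm:finite}]
\textbf{Form of $w^*$.} Let $\calQ\supseteq\calP$ be the space of $\R^d$-valued polynomials of degree at most $2k=3^L-1$ in $(X,y)$. Let $w^\circ$ be the projection of $w$ onto $\calQ$, and let $A=\E[\nabla_yw^\circ\mid X]\in\R^{d\times n}$. Substituting $y_i=w^\top x_i+\epsilon_i$ and averaging shows that $A$ is a polynomial in $X$ of degree less than $2k$. So $Ay\in\calQ$.

Given $X$, the vector $y$ is a centered Gaussian. By Gaussian integration by parts, $w^\circ-Ay$ is conditionally orthogonal to every linear function of $y$. Both $Ay$ and $\E[w\mid X,y]$ are such functions, so
\begin{align}
\E\|w^\circ-w\|^2=\E\|Ay-w\|^2+\E\|w^\circ-Ay\|^2 .
\end{align}
The minimality of $w^\circ$ forces $w^\circ=Ay$.

The law of $(X,y,w)$ equals that of $(O_1XO_2^\top,O_1y,O_2w)$ for $(O_1,O_2)\in O(n)\times O(d)$, and $(X,y)$ has a positive density. By uniqueness of the projection, $x^\top A(X)y$ is an invariant polynomial. By the first fundamental theorem, it is a combination of terms $x^\top S^jX^\top y\prod_r\tr S^{i_r}$ with $j+\sum_ri_r\le k-1$. Therefore $w^\circ\in\calP$. So $w^\circ=w^*$, and it has the stated form.

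\textbf{Part (a).} If $\hat y$ has degree at most $3^L$, then $\E[\hat y\,\xq\mid X,y]=\E[\nabla_{\xq}\hat y\mid X,y]$ belongs to $\calQ$. Hence $\E[\hat y\,(y_{n+1}-\xq^\top w^*)]=\E[\hat y\,\xq^\top(w-w^*)]=0$. Applying this to $\hat y-\xq^\top w^*$ proves the identity.

\textbf{Part (b).} This is a masked version of the representation result of \citet{gai}. We claim that a wide enough model can have the following property after $l$ layers: for every $a\le d+1$ and every monomial $\phi$ of degree at most $k_l$ in $G$, some coordinate of token $i$ equals $\phi(G)(v_i)_a$ for all $i\le n+1$. This holds for $l=0$.

For the inductive step, consider a head with value $\phi_1(G)(v_j)_{a_1}$, key $\phi_2(G)(v_j)_{a_2}$ and query $\phi_3(G)(v_i)_a$. It can write $\phi_1\phi_2\phi_3\,G_{a_1a_2}(v_i)_a$ into an unused zero coordinate. Every nonconstant monomial of degree at most $3k_l+1$ factors as $\phi_1\phi_2\phi_3G_{a_1a_2}$ with each $\phi_r$ of degree at most $k_l$, which proves the claim. The readout can then produce $\phi^\top\xq$ for any $\phi\in\calP$, including $w^*$.

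\textbf{Part (c).} Write $w^*-\wgd=By$, where $B$ is a polynomial in $X$ of degree less than $2k$. We have
\begin{align}
\E[y(w-\wgd)^\top\mid X]=X-(XX^\top+\sigma^2I)Xp(S)=X\rho(S).
\end{align}
Since $w-w^*$ is orthogonal to $By\in\calP$, \Cref{lem:chaos} gives
\begin{align}
\E\|By\|^2=\E\langle By,w-\wgd\rangle=\E\tr\big(BX\rho(S)\big)\le C_k\|B\|_{L^2}.
\end{align}
On the other hand, $\E\|By\|^2=\E\tr\big(B(XX^\top+\sigma^2I)B^\top\big)\ge\sigma^2\|B\|_{L^2}^2$. Together these give $\E\|By\|^2\le C_k^2/\sigma^2$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:nonlinear}}\label{app:nonlinear}

\begin{proof}[Proof of \Cref{lem:nlmoments}]
Let $\sigma_f^2=\E[r_1^2\mid f]$, so that $\|w\|^2+\sigma_f^2=\E[y_1^2\mid f]$. By condition (2) and Jensen's inequality, $\|\bw\|$, $\sigma_f^2/d$ and $\|\by\|$ are bounded. Condition (3) then gives $\sigma_{\mathrm{eff}}^2/d\to\tau$ and $\|\bw\|^2\to1$. We show that the other two quantities converge to limits that depend only on $\alpha$ and $\tau$. This suffices, because the linear model with $\sigma^2=\tau d$ satisfies \Cref{ass:f}, and \Cref{lem:moments} gives its limits.

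If $\tau>0$, let $\xi_i=r_i/\sigma_f$, which is defined with probability tending to one. If $\tau=0$, let the $\xi_i$ be fresh standard Gaussians. Given $f$, the vectors $z_i=(x_i,\xi_i)$ are i.i.d.\ with second moment $I_{d+1}$. Let $Z$ have rows $z_i^\top/\sqrt d$ for $i\le n$, and put $W=Z^\top Z$.

\textbf{An Isotropic Law.} We claim that, for unit vectors $a,a'$ determined by $f$,
\begin{align}\label{eq:iso}
a^\top W^ja'-\kappa_j\,a^\top a'\to0\quad\text{in probability},
\end{align}
where $\kappa_j$ depends only on $j$ and $\alpha$. We use the standard leave-one-out resolvent argument \citep{bai}. The variable $\E[\xi_1^4\mid f]$ is bounded in probability. So we may condition on $f$ and assume that it is at most a constant; the estimates below are uniform over such $f$. Separating the Gaussian coordinates from the last one gives
\begin{align}\label{eq:zmoments}
\E(a^\top z_1)^4=O(1),\qquad\Var(z_1^\top Bz_1)=O(d)\,\|B\|_{\mathrm{op}}^2
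\end{align}
for all fixed unit vectors $a$ and matrices $B$.

Fix $t>0$. Let $\Phi=(W+tI)^{-1}$, let $\Phi_i$ be the same matrix with $z_i$ omitted, and let $q_i=z_i^\top\Phi_iz_i/d\ge0$. The Sherman--Morrison formula gives
\begin{align}\label{eq:sm}
\Phi=\Phi_i-\frac{\Phi_iz_iz_i^\top\Phi_i}{d(1+q_i)},\qquad
I=t\Phi+\sum_{i=1}^n\frac{z_iz_i^\top\Phi_i}{d(1+q_i)} .
\end{align}
By the first identity, $|\tr\Phi-\tr\Phi_i|\le1/t$ and $\E(a^\top(\Phi-\Phi_i)a')^2=O(d^{-2})$. By the Efron--Stein inequality, $d^{-1}\tr\Phi$ and $a^\top\Phi a'$ have variance $O(1/d)$. With $g=d^{-1}\E\tr\Phi$, \eqref{eq:zmoments} then gives $\E(q_i-g)^2=O(1/d)$.

Take expectations in the second identity of \eqref{eq:sm}, and replace $q_i$ by $g$ using Cauchy--Schwarz. Uniformly over unit vectors, this gives
\begin{align}
a^\top a'=\Big(t+\frac{\alpha}{1+g}\Big)\E[a^\top\Phi a']+o(1).
\end{align}
Averaging over $a=a'$ in an orthonormal basis yields $tg+\alpha g/(1+g)=1+o(1)$. The left side is strictly increasing in $g\ge0$, so $g$ converges to a number $g_\alpha(t)$. Hence $a^\top\Phi a\to g_\alpha(t)$ in probability for every $t>0$.

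Also, $\|W\|_{\mathrm{op}}\le\|\bX\|_{\mathrm{op}}^2+d^{-1}\sum_i\xi_i^2$ is bounded in probability. Convergence of these Stieltjes transforms therefore implies that the spectral measure of $W$ at $a$ converges in probability, together with its moments, to a law that depends only on $\alpha$. This proves \eqref{eq:iso} for $a=a'$, and polarization gives the general case.

\textbf{Conclusion of the Proof.} Let $a=(\bw,0)$ and $e=e_{d+1}$. Then $\bX\bw=Za$, and $\|\by-Z(a+\sqrt\tau e)\|\to0$ in probability. For $\tau>0$ this follows from $\sigma_f^2/d\to\tau$. For $\tau=0$ it follows from $\E\|\by-Za\|^2=n\sigma_{\mathrm{eff}}^2/d^2\to0$. Moreover, $\Gamma=Z(I-ee^\top)Z^\top$, so
\begin{align}
Z^\top\Gamma^jZ=W\big((I-ee^\top)W\big)^j .
\end{align}
Up to errors that vanish in probability, $\by^\top\Gamma^j\by$ and $\bw^\top\bX^\top\Gamma^j\by$ are thus fixed polynomials in $\sqrt\tau$ and the numbers $a^\top W^ia$, $a^\top W^ie$ and $e^\top W^ie$. Since $a^\top e=0$ and $\|a\|\to1$, \eqref{eq:iso} shows that they converge to limits that depend only on $\alpha$ and $\tau$.
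\end{proof}

\begin{proof}[Proof of \Cref{thm:nonlinear}]
The proofs of \Cref{lem:embed,lem:krylov,lem:gd,lem:attain} and of \Cref{thm:main} use the distribution of the labels through four facts only.
\begin{enumerate}
\item All moments are finite. This is part of condition (2).
\item For $\phi\in\calP$, the loss of $\phi^\top\xq$ is $\sigma^2+\E\|\phi-w\|^2$, and $\sigma^2/d\to\tau$. Since $\E[r_{n+1}\xq\mid f,X,y]=0$, the identity holds with $\sigma_{\mathrm{eff}}^2$ in place of $\sigma^2$. The limit is given by \Cref{lem:nlmoments}.
\item The triple $(XO^\top,y,Ow)$ has the law of $(X,y,w)$. Replacing $x_i$ by $Ox_i$ and $f$ by $f\circ O^\top$ keeps the labels and replaces $w$ by $Ow$. By condition (1), it preserves the joint law.
\item The conclusions of \Cref{lem:moments} hold. This is \Cref{lem:nlmoments}.
\end{enumerate}
Those proofs therefore apply with $\sigma_{\mathrm{eff}}^2$ in place of $\sigma^2$.
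\end{proof}

\end{document}
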